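# Every Core of a Random Knapsack Instance Has Polynomially Many Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A core algorithm for the knapsack problem fixes most items and solves the problem on the remaining ones, typically by listing their dominating (Pareto-optimal) sets. The core is selected by looking at the input, and existing probabilistic analyses are tied to a particular selection rule. We ask whether a random instance contains any hard core at all.

For $n$ items with arbitrary weights and independent profits in $[-1,1]$ of density at most $\phi$, we prove that the maximum number of dominating sets over all $2^n$ sub-instances has expectation $(n\phi)^{O(1)}$. The exponent is a very large absolute constant. Hence the Nemhauser/Ullmann algorithm takes expected polynomial time even if an adversary chooses the core, the order of the items and the capacity after seeing the instance. Independence is not needed: for fixed weights it suffices that any $k$ profits have joint density at most $\phi^k$. The result extends to any fixed number of constraints when such a density bound holds for weights and profits together. The corresponding statement for bicriteria shortest paths is false.

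## 1 Introduction

An instance of the 0/1 knapsack problem consists of $n\ge2$ items with weights $w_i$ and profits $p_i$, and a capacity $B$. Writing $w(S)$ and $p(S)$ for sums over a set $S$, the task is to

$$\text{maximize } p(S)\quad\text{subject to}\quad w(S)\le B,\ \ S\subseteq[n].$$

*Core algorithms*, introduced by Balas and Zemel [1], select a set $T$ of items, fix all other variables, and solve the remaining problem on $T$. The last step can be done by the algorithm of Nemhauser and Ullmann [13], which inserts the items one at a time and maintains the list of dominating sets. Let $q(T)$ be the number of dominating sets over $T$.

For a set $T$ fixed in advance, $q(T)$ is well understood. Suppose the weights are arbitrary and the profits are independent and bounded, with densities at most $\phi$. Beier and Vöcking [3] proved $\mathbf E[q(T)]=O(\phi n^4)$, and this was later improved to $O(\phi n^2)$ [2]. Röglin and Teng [16], Moitra and O'Donnell [11], and Brunsch and Röglin [6] treated several objectives, and [6, 16] also bound higher moments. These analyses rely on a profit remaining random when all the others are known.

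A core, however, is not fixed in advance. Beier and Vöcking [4] proved an expected running time of $n\operatorname{polylog}n$ on uniformly random instances using one particular core, the stripe around the Dantzig ray from [9]. Much of their proof deals with the dependencies that this choice creates. They also need an insertion order that is independent of the profits, although their implementation inserts items by distance from the ray.

This raises the question whether such care is necessary. *Can any choice of core and order make a random instance hard?* The quantity to bound is

$$q^*=\max_{T\subseteq[n]}q(T).$$

A bound on $q([n])$ does not suffice, since in the worst case a sub-instance can have far more dominating sets than the whole instance [14]. A union bound does not suffice either. A single instance can have $2^{\Omega(\sqrt n)}$ dominating sets with probability above $2^{-n}$ (Proposition 10), so a union bound over $2^n$ cores with a common tail estimate cannot go below $2^{\Omega(\sqrt n)}$.

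**Our contribution.** We prove $\mathbf E[q^*]=(n\phi)^{O(1)}$ for profits in $[-1,1]$. Above a polynomial threshold, the probability that $q^*$ exceeds $Q$ is $2^{-\Omega(\log^2Q)}$, and this rate cannot be improved in general. The exponent of our polynomial is astronomically large, so the result is qualitative. For a core fixed in advance and independent profits, the earlier bounds remain much better.

The theorem holds for a class of distributions that we call *spread*. It contains the model above, the uniform and $\delta$-correlated instances of [4], and many distributions with dependent profits. For example, an adversary may inspect polynomially many random numbers, select $n$ of them, and assign them as profits to given weights in any way.

We extend the theorem to a fixed number of constraints, provided that the weights are random as well. We also show that it is specific to the structure of the knapsack problem. The bounds in [2, 6, 11, 16] hold for arbitrary sets of feasible solutions. In contrast, a graph with $n$ edges and random profits can have a subgraph with $2^{\Omega(n^{1/4})}$ Pareto-optimal paths.

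Several ideas come from other areas. Adversaries who act after the random choices are familiar from semi-random graph problems [5, 7]. Conditioning on a few coordinates to remove mutual information is the pinning technique of Montanari [12] and of Raghavendra and Tan [15]. Our main lemma is modeled on the principle that a small set has few additively independent popular differences [17, 18]. We prove the versions that we need.

**Outline.** Section 2 introduces the input model and the tools. Section 3 derives the main theorem from a lemma about ties, which is proved in Section 4. Section 5 treats several constraints, and Section 6 gives the lower bounds.

## 2 Tools and Techniques

Logarithms are to base 2, and $S+i$ abbreviates $S\cup\{i\}$.

### 2.1 Dominating sets over a core

A set $S\subseteq T$ is *dominating over $T$* if every $R\subseteq T$ with $p(R)>p(S)$ satisfies $w(R)>w(S)$. In our model different sets almost surely have different profits, so this is the usual notion. Each insertion of the Nemhauser/Ullmann algorithm takes time linear in the length of the current list, which gives the following bound.

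**Lemma 1 ([13]; see [4, Section 2.3]).** *For every core, every insertion order and every capacity, the Nemhauser/Ullmann algorithm solves the problem on the core with $O(nq^*)$ arithmetic operations.*

Dominance is preserved under restriction.

**Lemma 2.** *If $S$ is dominating over $T$ and $A\subseteq T$, then $S\cap A$ is dominating over $A$.*

*Proof.* If $R\subseteq A$ had more profit and no more weight than $S\cap A$, then $(S\setminus A)\cup R$ would have more profit and no more weight than $S$. □

### 2.2 Spread instances

Call a random sequence of items *fresh* if each profit is uniform on $[-1,1]$, conditionally on the weight of its item and on all earlier items. Let $\phi\ge1$. A random instance is *$\phi$-spread* if, for every $J\subseteq[n]$, the law of $(w_i,p_i)_{i\in J}$ is at most $(2\phi)^{|J|}$ times the law of some fresh sequence. The name is borrowed from spread measures on set systems [8]. In the following examples all profits lie in $[-1,1]$.

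(a) The weights are fixed, and for every $k$, any $k$ profits have joint density at most $\phi^k$. Compare with independent uniform profits, whose joint density is $2^{-k}$. This example includes independent profits with densities at most $\phi$.

(b) The weights are fixed. An adversary sees $m\ge n$ independent numbers with densities at most $\phi$ and assigns $n$ different ones to the items as profits. There are at most $m^k$ assignments to $k$ given items, so by (a) the instance is $m\phi$-spread.

(c) The items are generated in order. The weight $w_i$ depends arbitrarily on the earlier items, and given these and $w_i$, the profit $p_i$ has density at most $\phi$. This kind of adaptivity is studied in [10]. To obtain a fresh sequence, run the same process but draw $p_i$ uniformly for $i\in J$. Uniform instances are a special case. So are $\delta$-correlated instances with $\delta\le1$, where halving the profits gives $\phi=2/\delta$.

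### 2.3 Rounded profits and ties

Fix an integer $L$ with $\Lambda:=2^L\ge64n\phi$, and put

$$K=\Lambda^{19},\qquad M=\Lambda^{11},\qquad b=M\Lambda^2 .$$

The *rounded profit* of item $i$ is $a_i=\lfloor Kp_i\rfloor$. Every sum $a(S)$ is an integer in $[-nK,nK]$, and

$$a(R)\ge a(S)+n\quad\Longrightarrow\quad p(R)>p(S).\tag{1}$$

A *move* $e=\pm i$ is an item with a sign. We set $a_{\pm i}=\pm a_i$ and $w_{\pm i}=\pm w_i$. Let $W:\mathbb Z\to\mathbb R\cup\{\infty\}$ be nondecreasing. An integer $y$ is an *$e$-tie* of $W$ if

$$W(y)+w_e<W(y+a_e+n)\quad\text{and}\quad W(y+a_e)<W(y+n)+w_e .\tag{2}$$

Informally, near $y$ the move $e$ leads from the graph of $W$ back to that graph. Note that $y$ is an $e$-tie if and only if $y+a_e$ is a $(-e)$-tie.

For $A\subseteq[n]$, let $W_A(y)=\min\{w(R):R\subseteq A,\ a(R)\ge y\}$, where $\min\emptyset=\infty$.

**Lemma 3.** *Let $i\notin A$ and $S,S'\subseteq A$. If $S+i$ and $S'$ are dominating over $A+i$ and have the same rounded profit, then $y=a(S)$ is a $(+i)$-tie of $W_A$.*

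*Proof.* Let $R\subseteq A$. If $a(R)\ge y+a_i+n$, then (1) gives $w(R)>w(S+i)\ge W_A(y)+w_i$. If $a(R)\ge y+n$, then (1) gives $w(R)+w_i>w(S')\ge W_A(y+a_i)$. Minimize over $R$ in each case. □

Given $W$ and a probability distribution $\mu$ on $\mathbb Z$, define

$$m_e(y)=\begin{cases}\min\{\mu(y),\mu(y+a_e)\}&\text{if $y$ is an $e$-tie of $W$,}\\0&\text{otherwise.}\end{cases}$$

Thus $m_{-e}(y+a_e)=m_e(y)$. The *tie mass* of item $i$ is $\omega_i=\sum_y m_{+i}(y)\in[0,1]$.

### 2.4 Entropy

We write $H$ for entropy and $I$ for mutual information. The next lemma says that a bit cannot be hidden both before and after it shifts a random variable, unless the distribution of that variable overlaps its own translate. The proof is in the appendix.

**Lemma 4.** *Let $\xi\in\{0,1\}$ and $Y\in\mathbb Z^d$ be random variables, where $Y$ has a finitely supported law $\mu$. For $a\in\mathbb Z^d$, let $E$ be the set of $y$ such that both $\{Y=y,\xi=1\}$ and $\{Y=y+a,\xi=0\}$ have positive probability. Put $\omega=\sum_{y\in E}\min\{\mu(y),\mu(y+a)\}$. Then, for every $r\ge4$,*

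$$H(\xi)\le r\big(I(\xi;Y)+I(\xi;Y+a\xi)\big)+2(128\,\omega)^{r/4}.$$

## 3 Counting Dominating Sets over an Arbitrary Core

We first describe the idea. Let $X$ be a uniformly random dominating set over $T$, so that $H(X)=\log q(T)$. Let $Y$ be the rounded profit that $X$ collects on a random half of the items. This number has only $O(L)$ bits. After revealing coordinates of $X$ with total entropy $O(L)$, we can therefore assume that no further coordinate says much about $Y$.

By Lemmas 3 and 4, a coordinate that is still uncertain must then belong to an item with large tie mass. But few items have large tie mass, whatever $W$ and $\mu$ may be. So the remaining entropy is $O(L)$ as well. The randomness of the instance enters only through the statement about ties, which does not mention $T$. This is why no union bound over cores is needed.

**Theorem 5.** *There are absolute constants $C,c>0$ such that every $\phi$-spread instance with $n\ge2$ items satisfies $\mathbf E[q^*]\le(n\phi)^C$ and*

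$$\mathbf{Pr}[q^*>Q]\le2^{-c\log^2Q}\qquad\text{for all }Q\ge(n\phi)^C .$$

*In particular, the Nemhauser/Ullmann algorithm uses $(n\phi)^{O(1)}$ arithmetic operations in expectation, even if the core, the insertion order and the capacity depend arbitrarily on the instance.*

*Proof.* We use the following lemma, which is proved in Section 4.

**Lemma 6.** *With probability at least $1-2^{-L^2/2}$, the following holds simultaneously for all nondecreasing $W$, all distributions $\mu$ on the integers in $[-nK,nK]$, and all $\beta\in(0,1]$: at most $L(64/\beta)^{41}$ items have $\omega_i\ge\beta$.*

Fix an instance with this property. For all $W$ and $\mu$,

$$\sum_i\omega_i^{42}=\int_0^1 42\,\beta^{41}\,\big|\{i:\omega_i\ge\beta\}\big|\,d\beta\le42\cdot64^{41}L.\tag{3}$$

Fix any $T\subseteq[n]$, and let $X\in\{0,1\}^T$ be the indicator vector of a uniformly random dominating set over $T$. For $A\subseteq T$, put $Y_A=\sum_{i\in A}a_iX_i$. Let $\mathbf A$ be a uniformly random subset of $T$, independent of $X$. Set $r=168$.

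Choose $P\subseteq T$ to maximize

$$I(X_P;Y_{\mathbf A}\mid\mathbf A)-\frac{H(X_P)}{4r}.$$

Comparing $P$ with the empty set gives

$$H(X_P)\le4r\log(2nK+1)\le80rL.\tag{4}$$

Comparing $P$ with $P+i$ and using the chain rule gives

$$I(X_i;Y_{\mathbf A}\mid\mathbf A,X_P)\le\frac{H(X_i\mid X_P)}{4r}\qquad\text{for all }i\in T.\tag{5}$$

Now fix $A\subseteq T$ and a value of $X_P$, and let $\mu$ be the conditional law of $Y_A$. For each $i\in T\setminus A$, apply Lemma 4 under this conditioning, with $\xi=X_i$, $Y=Y_A$ and $a=a_i$. By Lemmas 2 and 3, every element of the set $E$ is a $(+i)$-tie of $W_A$. Hence the quantity $\omega$ in Lemma 4 is at most the tie mass $\omega_i$ for the pair $(W_A,\mu)$.

This pair is the same for all $i\in T\setminus A$. We may therefore sum over $i$, apply (3), and average over the value of $X_P$. With an absolute constant $C_1$, we obtain

$$\sum_{i\in T\setminus A}H(X_i\mid X_P)\le r\sum_{i\in T\setminus A}\Big(I(X_i;Y_A\mid X_P)+I(X_i;Y_{A+i}\mid X_P)\Big)+C_1L .$$

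Next we average over $A$. Let $h=\sum_{i\in T}H(X_i\mid X_P)$. The left side averages to $h/2$. For fixed $i$, as $A$ runs through the subsets of $T$ that avoid $i$, the sets $A$ and $A+i$ together run through every subset once. Using (5), we get

$$\frac h2\le r\sum_{i\in T}I(X_i;Y_{\mathbf A}\mid\mathbf A,X_P)+C_1L\le\frac h4+C_1L .$$

Thus $h\le4C_1L$. Together with (4), this yields

$$\log q(T)=H(X)\le H(X_P)+h\le C_0L,\qquad\text{where }C_0=80r+4C_1 .$$

The set $T$ was arbitrary. Hence $\mathbf{Pr}[q^*>2^{C_0L}]\le2^{-L^2/2}$ for every integer $L\ge\log(64n\phi)$. The choice $L=\lfloor(\log Q)/C_0\rfloor$ gives the tail bound. Summing over $L$ gives

$$\mathbf E[q^*]\le(128n\phi)^{C_0}+\sum_{L\ge1}2^{C_0(L+1)-L^2/2}=(n\phi)^{O(1)} .$$

The running time follows from Lemma 1. □

## 4 Bounding the Number of Items with Many Ties

Suppose many items have large tie mass. Then we can chain their moves in many ways while staying near the graph of $W$. For the resulting signed sums of items, the weight nearly determines the profit. This produces many sums that are close in the weight order and have equal rounded profits. We first show that such collisions are rare.

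### 4.1 Collisions among signed sums

For $J\subseteq[n]$ and $1\le u\le|J|$, let $\Omega=\Omega(J,u)$ be the set of vectors in $\{-1,0,1\}^J$ with exactly $u$ nonzero entries. Order $\Omega$ by the weight $w\cdot z$, and order vectors of equal weight lexicographically.

For $t\in J$, let $\Omega_t(z)$ consist of the vectors in $\Omega$ that agree with $z$ on all items after $t$. Call $z$ *$t$-colliding* if there is a $z'\in\Omega_t(z)$ such that

- $z'_t\ne z_t$ and $a\cdot z'=a\cdot z$, and
- the positions of $z$ and $z'$ in the ordered set $\Omega_t(z)$ differ by less than $b$.

Call $t$ *exceptional* for $(J,u)$ if more than $|\Omega|/\Lambda^2$ vectors are $t$-colliding.

**Lemma 7.** *With probability at least $1-2^{-L^2/2}$, for all $J$ with $|J|\ge L$ and all $1\le u\le L$, fewer than half of the items in $J$ are exceptional for $(J,u)$.*

*Proof.* Fix $J$ and $u$, put $k=|J|$, and first suppose that the items in $J$ form a fresh sequence. Condition on $w_t$ and on all items of $J$ before $t$. This determines the order on each set $\Omega_t(z)$, because later items contribute the same weight to all its members. The number $a_t$ is still uniform on $2K$ values.

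For given $z$ there are at most $2b$ candidates $z'$. For each of them, the equation $a\cdot z'=a\cdot z$ involves no item after $t$ and holds for at most one value of $a_t$. So $z$ is $t$-colliding with conditional probability at most $b/K=\Lambda^{-6}$. By Markov's inequality, $t$ is exceptional with conditional probability at most $\Lambda^{-4}$.

Whether $t$ is exceptional depends only on the items up to $t$. Hence any $j$ given items are all exceptional with probability at most $\Lambda^{-4j}$, and at least $k/2$ items are exceptional with probability at most $2^k\Lambda^{-2k}$.

For a $\phi$-spread instance, this bound grows by a factor of at most $(2\phi)^k$. The total failure probability is therefore at most

$$L\sum_{k\ge L}\Big(\frac{4n\phi}{\Lambda^2}\Big)^k\le2L\Lambda^{-L}\le2^{-L^2/2}.\qquad\square$$

### 4.2 Proof of Lemma 6

Assume the conclusion of Lemma 7. The rest of the argument is deterministic. Suppose that, for some $W$, $\mu$ and $\beta$, more than $LD^{41}$ items have $\omega_i\ge\beta$, where $D=64/\beta$. Then $D\le n\le\Lambda$. Put

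$$\lambda=2/D,\qquad u=\lfloor L/\log D\rfloor\ge1,\qquad\tau=1/M .$$

Note that $\Lambda^{1/2}\le D^u\le\Lambda$.

**Usable ties.** Split each sum $\omega_i=\sum_ym_{+i}(y)$ into the terms larger than $\tau$ and the remaining terms. There is a set $J$ of $k>LD^{41}/2$ items for which one of the following two cases holds.

*Heavy case: for every $i\in J$, the terms larger than $\tau$ sum to at least $\beta/2$.* In this case, call $y$ *$e$-usable* if $m_e(y)>\tau$.

*Light case: for every $i\in J$, the remaining terms sum to at least $\beta/2$.* In this case, reset all values $m_e(y)>\tau$ to zero. Let $\sigma$ be the sum of $\mu$ and the uniform probability distribution on the integers in $[-3nK,3nK]$. Call $y$ *$e$-usable* if $m_e(y)>0$ and

$$m_e(F)\ge\lambda\big(\sigma(F)+\sigma(F+a_e)\big)\quad\text{for every finite integer interval }F\ni y.\tag{6}$$

Condition (6) discards little mass. For each point of the support of $m_e$ that violates it, take a violating interval. Pass to a minimal subfamily with the same union. No integer lies in three of the remaining intervals, and $\sigma(\mathbb Z)=2$. So the violating points have $m_e$-mass at most $8\lambda=\beta/4$.

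In both cases, $y$ is $e$-usable if and only if $y+a_e$ is $(-e)$-usable. Also, for each $i\in J$, the $(+i)$-usable points have $m_{+i}$-mass at least $\beta/4=8\lambda$.

**Many walks.** Let $\Omega=\Omega(J,u)$, and let $J'$ be the set of items in $J$ that are not exceptional for $(J,u)$. Then $|J'|\ge k/2$. Form a multigraph on the support of $\mu$, possibly with loops. For each $i\in J'$ and each $(+i)$-usable $y$, it has an edge between $y$ and $y+a_i$ with label $i$.

Let $V_\theta=\{y:\mu(y)>\theta\}$, and let $E_\theta$ be the set of edges inside $V_\theta$. Then

$$\int_0^1|V_\theta|\,d\theta=1,\qquad\int_0^1|E_\theta|\,d\theta=\sum_{\text{edges }yy'}\min\{\mu(y),\mu(y')\}\ge8\lambda|J'|\ge4\lambda k .$$

So some nonempty $V_\theta$ spans at least $4\lambda k|V_\theta|$ edges. Repeatedly delete from it a vertex that meets fewer than $4\lambda k$ edges. This cannot remove all edges. In the remaining graph every vertex meets at least $2\lambda k$ different labels, because it meets at most two edges with any one label.

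Fix a vertex $y_0$ of this graph, and consider walks of $u$ steps from $y_0$ with pairwise different labels. Since $\lambda k>LD^{40}\ge u$, these walks have at least $(\lambda k)^u$ different label sequences. Each step applies a move $e$ at an $e$-usable point. The moves of a walk form a vector $z\in\Omega$ supported on $J'$, and the walk ends at $y_0+a\cdot z$.

Let $\mathcal R$ be the set of these vectors. Each arises from at most $u!$ label sequences, so $|\mathcal R|\ge(\lambda k)^u/u!$. Since $|\Omega|\le(2k)^u/u!$, we obtain

$$|\mathcal R|\ge D^{-u}|\Omega|\ge|\Omega|/\Lambda\qquad\text{and}\qquad|\mathcal R|\ge(\lambda k/u)^u\ge D^{40u}\ge\Lambda K.\tag{7}$$

**Few profits.** In the light case, we show that the walks stay close to the graph of $W$.

**Claim 8.** *In the light case, if $z,z'\in\mathcal R$ and $a\cdot z'\ge a\cdot z+M$, then $w\cdot z'>w\cdot z$.*

*Proof.* Consider one of our walks $y_0,\dots,y_u$. Let $x_j$ be $W(y_0)$ plus the weights of its first $j$ moves. The value $W(y_0)$ is finite because $y_0$ is a tie. We construct integer intervals $F_j=[l_j,r_j]\subseteq[-3nK,3nK]$ containing $y_j$ such that

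$$W(l_j)\le x_j\le W(r_j),\quad\text{with both inequalities strict for }j\ge1,\tag{8}$$

$$\sigma(F_j)+6n\tau\le\lambda^{-j}(\tau/\lambda+6n\tau).\tag{9}$$

For $j\le u$, the right side of (9) is at most $2\Lambda^2\tau$.

Take $F_0=\{y_0\}$. Applying (6) to the first move gives $\sigma(F_0)\le\tau/\lambda$, as required.

Given $F_j$, let $e$ be the next move. Let $t^+$ be the smallest point of the support of $m_e$ with $t^+\ge r_j$, and let $t^-$ be the largest one with $t^-\le l_j-n$. Both exist. Otherwise one of the intervals $[y_j,3nK]$ and $[-3nK,y_j]$ would have $m_e$-mass at most $\sigma(F_j)+n\tau\le3\Lambda^{-9}$. By (6), however, each of them has $m_e$-mass at least $\lambda/3\ge1/(3\Lambda)$.

Put $F=[t^-,t^++n]$ and $F_{j+1}=F+a_e$. Then $y_{j+1}\in F_{j+1}$. The points $t^\pm+a_e$ lie in the support of $\mu$, so $F_{j+1}\subseteq[-3nK,3nK]$. Since $t^+$ and $t^-$ are $e$-ties, (2) gives

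$$x_{j+1}\le W(t^+)+w_e<W(t^++a_e+n),\qquad x_{j+1}\ge W(t^-+n)+w_e>W(t^-+a_e).$$

This proves (8).

The set $F\setminus F_j$ contains at most $2n+1$ points of the support of $m_e$, each of mass at most $\tau$. Moreover, $m_e\le\sigma$. Applying (6) at $y_j$ yields

$$\sigma(F_{j+1})\le m_e(F)/\lambda\le\big(\sigma(F_j)+3n\tau\big)/\lambda .$$

As $\lambda\le1/2$, this proves (9).

Because $\sigma$ includes the uniform distribution, (9) bounds the length of the last interval:

$$|F_u|\le(6nK+1)\cdot2\Lambda^2\tau\le14n\Lambda^{10}\le M/2 .$$

Now let $[l,r]$ and $[l',r']$ be the last intervals of walks for $z$ and $z'$. They contain $y_0+a\cdot z$ and $y_0+a\cdot z'$, respectively, so $r\le l'$. By (8),

$$W(y_0)+w\cdot z<W(r)\le W(l')<W(y_0)+w\cdot z'.\qquad\square$$

Cut the ordered set $\Omega$ into $G=\lceil|\Omega|/b\rceil$ blocks of at most $b$ consecutive vectors. The *type* of $z\in\mathcal R$ is the pair consisting of its block and $a\cdot z$. We show that there are at most $2uK+GM$ types.

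In the heavy case, every walk ends at a point of $\mu$-mass larger than $1/M$. So $a\cdot z$ takes at most $M$ values, and there are at most $GM$ types.

In the light case, number the blocks that meet $\mathcal R$ by $1,\dots,g$ in their order. Let $\mathrm{lo}_j$ and $\mathrm{hi}_j$ be the smallest and largest value of $a\cdot z$ among the vectors of $\mathcal R$ in block $j$. Claim 8 gives $\mathrm{hi}_j-\mathrm{lo}_{j+1}\le M-1$. The number of types is therefore at most

$$\sum_{j=1}^g(\mathrm{hi}_j-\mathrm{lo}_j+1)\le\mathrm{hi}_g-\mathrm{lo}_1+gM\le2uK+GM .$$

**Many collisions.** By (7) we have $|\Omega|\ge b$, and hence $G\le2|\Omega|/b$. Using (7) again, the number of types is at most $(2u+2)|\mathcal R|/\Lambda\le|\mathcal R|/2$. So at least $|\mathcal R|/2\ge|\Omega|/(2\Lambda)$ vectors $z\in\mathcal R$ share their type with another vector $z'\in\mathcal R$.

For such a pair, let $t$ be the last item on which $z$ and $z'$ differ. Then $t\in J'$, and $z$ is $t$-colliding. But no item of $J'$ is exceptional, so there are at most $n|\Omega|/\Lambda^2<|\Omega|/(2\Lambda)$ such vectors $z$. This contradiction proves Lemma 6. □

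## 5 Instances with Several Constraints

Now let each item be a vector $v_i\in[-1,1]^d$ that lists its profit and its $d-1$ negated weights. Call $S\subseteq T$ dominating over $T$ if no $R\subseteq T$ has $v(R)>v(S)$ in every coordinate. Every Pareto-optimal set has this property. Define $q^*$ as before.

**Theorem 9.** *Fix $d\ge2$. Suppose that, for every $k$, any $k$ of the vectors $v_i$ have joint density at most $\phi^k$ on $[-1,1]^{dk}$. Then the bounds on $q^*$ in Theorem 5 hold with constants depending only on $d$.*

*Proof.* Take $\Lambda=2^L\ge2^{d+5}n\phi$, and put

$$K=\Lambda^{d+8},\qquad M=\Lambda^dK^{d-1},\qquad b=M\Lambda^2,\qquad s=2d(d+8)+1 .$$

Let $a_i=\lfloor Kv_i\rfloor\in\mathbb Z^d$. Lemma 2 holds with the same proof.

By (1), applied in each coordinate, a line in direction $(1,\dots,1)$ contains at most $n$ rounded sums of dominating sets over a given set $A$. At most $d(2nK+1)^{d-1}$ such lines contain an integer point of $[-nK,nK]^d$. Hence every variable $Y_A$ takes at most $M$ values.

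In Section 4.1, order $\Omega$ lexicographically and compare the instance with independent uniform vectors. A vector $z$ is then $t$-colliding with conditional probability at most $b/K^d=\Lambda^{-6}$. The comparison costs a factor of $(2^d\phi)^k$, so Lemma 7 remains true.

In Section 4.2, let $\mu$ be any distribution on at most $M$ points of $\mathbb Z^d$, and regard every point as a tie. Suppose that more than $LD^s$ items have $\omega_i\ge\beta$. Let $J$ be the set of these items, and call $y$ $e$-usable whenever $m_e(y)>0$. The same walks give

$$|\mathcal R|\ge|\Omega|/\Lambda\qquad\text{and}\qquad|\mathcal R|\ge\Lambda^{(s-1)/2}=K^d\ge b.$$

All walks end in the support of $\mu$, so there are at most $GM\le|\mathcal R|/2$ types. This gives the same contradiction. Thus at most $L(64/\beta)^s$ items have $\omega_i\ge\beta$, and $\sum_i\omega_i^{s+1}=O_d(L)$.

The proof of Theorem 5 now applies with $r=4(s+1)$ and with $\log M=O_d(L)$ in place of $\log(2nK+1)$. □

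## 6 Lower Bounds

### 6.1 The tail of the distribution

The rate $\log^2Q$ in Theorem 5 cannot be improved for $Q<2^n$, even for a fixed core.

**Proposition 10.** *Let $w_i=2^i$, and let the profits be independent and uniform on $[0,1]$. Then $\mathbf{Pr}[q([n])\ge2^m]\ge2^{-m(m+1)}$ for every $m\le n$.*

*Proof.* With probability $2^{-m(m+1)}$, we have $p_i\in[2\cdot4^{i-m-1},\,3\cdot4^{i-m-1}]$ for all $i\le m$. Each of these profits then exceeds the sum of its predecessors. So weight and profit order the subsets of $[m]$ in the same way. Every other set is heavier than all of them, and hence all $2^m$ subsets are dominating. □

### 6.2 Bicriteria shortest paths

Consider the $s$–$t$ paths in a graph with $n$ edges, fixed edge weights and independent uniform edge profits. In each fixed subgraph, the expected number of Pareto-optimal paths is $O(n^2)$ by [2]. The maximum over all subgraphs can be much larger.

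**Theorem 11.** *For every $m$ there is a series-parallel acyclic digraph with $O(m^4)$ edges and positive edge weights that has the following property. If the edge profits are independent and uniform on $[-1,1]$, then with probability tending to one as $m\to\infty$, some subgraph has $2^m$ Pareto-optimal $s$–$t$ paths.*

*Proof.* Put $\ell=2m+1$ and $\eta=2^{-\ell}$. A *ladder* consists of $\ell$ pairs of parallel edges in series. Fix an interval of length $\eta$ in $[-1,1]$, and let $Z$ count the paths through a ladder whose profit lies in this interval.

By the local central limit theorem, the profit of a path has density $\Omega(\ell^{-1/2})$ on $[-1,1]$. So $\mathbf E[Z]=\Omega(\ell^{-1/2})$. Of two different paths, each has an edge that the other lacks. Conditioning on all other edges shows that both profits lie in the interval with probability at most $(\eta/2)^2$. Thus

$$\mathbf E[Z^2]\le2^\ell\eta/2+4^\ell\eta^2/4\le1,\qquad\mathbf{Pr}[Z>0]\ge\frac{\mathbf E[Z]^2}{\mathbf E[Z^2]}=\Omega(1/\ell).$$

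A *branch* consists of $\ell^2$ ladders in parallel. It contains a path with profit in the given interval with probability $1-e^{-\Omega(\ell)}$.

The graph consists of $m$ stages in series, each with two parallel branches. Give every edge weight 1. In the first branch of stage $j$, add $2^j$ to the two initial edges of every ladder. With probability $1-o(1)$, every stage $j$ has a path with profit in $[4^j\eta,(4^j+1)\eta]$ in its first branch and a path with profit in $[-\eta,0]$ in its second. Delete all edges outside these paths.

In the remaining graph, choosing the first branch in stage $j$ adds weight $2^j$ and profit between $4^j\eta$ and $(4^j+2)\eta$. Each increment exceeds the sum of the corresponding increments in all earlier stages. So weight and profit order the $2^m$ paths in the same way, and all of them are Pareto-optimal. □

All paths in this graph have the same number of edges. The profits can therefore be replaced by the nonnegative lengths $1-p_e$.

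## References

[1] E. Balas and E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research* 28, 1980.

[2] R. Beier, H. Röglin, C. Rösner and B. Vöcking. The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. *Mathematical Programming*, 319–355, 2023.

[3] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69(3), 2004.

[4] R. Beier and B. Vöcking. Probabilistic analysis of knapsack core algorithms. *Proc. SODA*, 2004.

[5] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* 19, 1995.

[6] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM* 62(1), 2015.

[7] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.* 63, 2001.

[8] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194, 2021.

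[9] A. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. *Proc. STOC*, 1984.

[10] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *Proc. FOCS*, 2021.

[11] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *Proc. STOC*, 2011.

[12] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 2008.

[13] G. Nemhauser and Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science* 15(9), 1969.

[14] H. Nikoleit, A. Anand, A. M. Naredla and H. Röglin. The art of being difficult: combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 2012.

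[16] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *Proc. FOCS*, 2009.

[17] T. Sanders. On a theorem of Shkredov. arXiv:0807.5100, 2008.

[18] I. D. Shkredov and S. Yekhanin. Sets with large additive energy and symmetric sets. *J. Combin. Theory Ser. A* 118, 2011.

## A Proof of Lemma 4

Replacing $(\xi,a)$ by $(1-\xi,-a)$ translates $E$ and $Y+a\xi$, and changes no term of the inequality. So we may assume $\alpha:=\mathbf{Pr}[\xi=1]\le1/2$. The case $\alpha=0$ is trivial.

Let $\mu_1$ be the law of $Y$ given $\xi=1$, and put $\nu(y)=\mathbf{Pr}[Y+a\xi=y+a]$. All sums below run over the support of $\mu_1$. On this support,

$$\nu(y)\le\mathbf 1_E(y)\,\mu(y+a)+\alpha\mu_1(y).$$

Write $\mu(y)\mu(y+a)$ as the product of the minimum and the maximum of its two factors. The maxima sum to at most 2, so the Cauchy–Schwarz inequality gives

$$\sum_y\sqrt{\mu(y)\nu(y)}\le\sum_{y\in E}\sqrt{\mu(y)\mu(y+a)}+\sum_y\sqrt{\alpha\,\mu(y)\mu_1(y)}\le\sqrt{2\omega}+\sqrt\alpha .$$

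Mutual information with $\xi$ is an average of two nonnegative relative entropies. Keeping only the one for $\xi=1$ and applying Jensen's inequality, we get

$$I(\xi;Y)+I(\xi;Y+a\xi)\ge\alpha\sum_y\mu_1(y)\log\frac{\mu_1(y)^2}{\mu(y)\nu(y)}\ge-2\alpha\log\big(\sqrt{2\omega}+\sqrt\alpha\big).$$

We use the standard bounds $H(\xi)\le2\alpha\log(1/\alpha)$ and $H(\xi)\le2\sqrt\alpha$, valid for $\alpha\le1/2$.

If $\sqrt{2\omega}\le\alpha^{1/r}/8$, then, since $r\ge4$,

$$\sqrt{2\omega}+\sqrt\alpha\le\alpha^{1/r}\big(\tfrac18+2^{-1/4}\big)\le\alpha^{1/r}.$$

The two mutual informations then sum to at least $(2\alpha/r)\log(1/\alpha)\ge H(\xi)/r$.

Otherwise $\alpha^{1/r}<(128\,\omega)^{1/2}$, and so $H(\xi)\le2\sqrt\alpha\le2(128\,\omega)^{r/4}$. □
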